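# A Least-Norm Proof for Worst-Case SNR MIMO Precoding With Compact Convex Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust precoding for a multi-input multi-output (MIMO) link can be posed as maximizing the worst-case received signal-to-noise ratio (SNR) under a total power constraint. Wang, Bengtsson, Ottersten, and Palomar showed that, when the channel error lies in a nonempty compact convex set, a robust precoder is given by the Lagrange multiplier of one convex problem. They also showed that it can be chosen to diagonalize the nominal channel when the set is, in addition, unitarily invariant. We give a short proof of both results from one elementary fact: a compact convex set of matrices has a unique element of least Frobenius norm. The singular-value decomposition of such an element yields the precoder after a limit, and uniqueness yields the diagonal structure. No minimax theorem, duality theorem, or averaging lemma is invoked. The same approach gives a waterfilling description of the solution for every nonempty compact convex unitarily-invariant set.**

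***Index Terms*—Convex uncertainty set, least-norm matrix, maximin, MIMO, saddle point, unitary invariance, worst-case robustness.**

## I. Introduction

A multi-antenna transmitter usually knows its channel only up to an error. In a worst-case design, the error is confined to a known set, and the transmit covariance is chosen for the best performance that can be guaranteed over that set. When performance means received SNR, the power allocation for prescribed transmit directions was found in [3]. The optimal directions were identified for Frobenius-norm balls in [4] and for spectral-norm balls in [5].

Wang, Bengtsson, Ottersten, and Palomar [1], [2] solved the problem for all nonempty compact convex error sets. Their main theorem [1, Theorem 1] identifies a robust covariance with the optimal Lagrange multiplier of a convex problem. Its proof computes the dual problem and is brief, but it presupposes the multiplier, and the existence of a saddle point is taken from a minimax theorem [6, Corollary 37.6.2]. The structure theorems for unitarily-invariant sets [1, Theorems 2 and 3] need a separate and longer argument. An average over $2^N$ sign matrices, $N$ being the number of transmit antennas, is taken from [7] and applied three times. It is combined with block partitions, eigenvalue monotonicity, and a linear matrix inequality (LMI).

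Diagonal solutions have also been obtained for norm-bounded errors by means of a determinant inequality [8], singular-value inequalities [9], and optimality conditions for a quadratic problem [10]. Those works concern norm balls, and their objectives include mutual information and mean square error. In matrix analysis, Grover [11] characterized best spectral-norm approximation from a subspace by a positive semidefinite matrix of unit trace, which plays the role of the covariance here. We know of no proof for general convex sets that is simpler than the one in [1].

In this paper, one argument replaces both the duality theory and the averaging. We first treat a general nonempty compact convex set. We subtract a spectral-norm ball from the set of possible channels and take the least-norm element $\mathbf W$ of the difference. By the Cauchy–Schwarz inequality, a multiple of $(\mathbf W^H\mathbf W)^{1/2}$ is a nearly optimal covariance, and a limit makes it optimal. This proves the main theorem of [1], including the existence of the multiplier and of the saddle point.

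We then add unitary invariance. Since $\mathbf W$ is unique, it inherits every symmetry of the problem, and a single symmetry forces it to be diagonal. The worst-case error is diagonalized in the same way, with no distinction between tall and wide channels. The waterfilling formulas of [1] follow from a description that holds for all such sets.

The ingredients are classical. Separating a convex set from a ball is the basis of minimum-norm duality, and taking a nearest point is the usual way to separate [12]. The invariance of a least-norm point is familiar from ergodic theory [13]. The diagonal unitary matrices used below appear in Bhatia's averaging formulas [14], and the insight that symmetry explains the diagonal structure is already in [1], [7]. Our contribution is the proof assembled from these ideas. All of them are proved where they are used.

Section II states the problem. Sections III and IV treat general and unitarily-invariant convex sets, Section V specializes to Schatten norms, and Section VI concludes.

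*Notation:* We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|$ for the Euclidean norm of a vector, and $\langle\mathbf A,\mathbf B\rangle\triangleq\operatorname{Re}\operatorname{Tr}(\mathbf A^H\mathbf B)$. A rectangular matrix is diagonal if its $(i,k)$ entry vanishes for $i\ne k$. Vector inequalities and $(x)_+\triangleq\max(x,0)$ act componentwise.

## II. Problem Statement

### A. System Model

A link has $N$ transmit and $M$ receive antennas. Its channel is $\mathbf H=\hat{\mathbf H}-\boldsymbol\Delta\in\mathbb C^{M\times N}$, where $\hat{\mathbf H}$ is known and the error $\boldsymbol\Delta$ belongs to a set $\mathcal E$. The transmit covariance is chosen from
$$\mathcal Q\triangleq\{\mathbf Q\succeq\mathbf 0:\operatorname{Tr}(\mathbf Q)\le P\}.$$
We take $P>0$, since $P=0$ leaves only $\mathbf Q=\mathbf 0$. The received SNR is proportional to
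$$\Psi(\mathbf Q,\boldsymbol\Delta)\triangleq\operatorname{Tr}\big((\hat{\mathbf H}-\boldsymbol\Delta)\mathbf Q(\hat{\mathbf H}-\boldsymbol\Delta)^H\big).$$
The robust design and its minimax counterpart are
$$\max_{\mathbf Q\in\mathcal Q}\ \min_{\boldsymbol\Delta\in\mathcal E}\ \Psi(\mathbf Q,\boldsymbol\Delta)\tag{1}$$
and
$$\min_{\boldsymbol\Delta\in\mathcal E}\ \max_{\mathbf Q\in\mathcal Q}\ \Psi(\mathbf Q,\boldsymbol\Delta).\tag{2}$$

### B. Classes of Uncertainty Sets

*1) General Convex Sets:* Throughout, $\mathcal E$ is nonempty, compact, and convex. We denote its spectral-norm distance from $\hat{\mathbf H}$ by
$$\mu\triangleq\min_{\boldsymbol\Delta\in\mathcal E}\|\hat{\mathbf H}-\boldsymbol\Delta\|_2.\tag{3}$$

*2) Unitarily-Invariant Sets:* In Section IV, we also require $\mathbf U\boldsymbol\Delta\mathbf V^H\in\mathcal E$ for all $\boldsymbol\Delta\in\mathcal E$ and all unitary $\mathbf U,\mathbf V$.

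*3) Schatten-Norm Balls:* These form a subclass of the second class and are treated in Section V.

## III. General Convex Uncertainty Sets

### A. The Robust Precoder as a Lagrange Multiplier

The convex problem introduced in [1] is
$$\begin{aligned}&\underset{\boldsymbol\Delta\in\mathcal E,\ t\in\mathbb R}{\text{minimize}}&&Pt\\&\text{subject to}&&(\hat{\mathbf H}-\boldsymbol\Delta)^H(\hat{\mathbf H}-\boldsymbol\Delta)\preceq t\mathbf I.\end{aligned}\tag{4}$$
Its constraint says that $t\ge\|\mathbf H\|_2^2$. Moreover, $\operatorname{Tr}(\mathbf H\mathbf Q\mathbf H^H)\le P\|\mathbf H\|_2^2$ on $\mathcal Q$, with equality when all the power goes to a leading right singular vector of $\mathbf H$. Hence (2) and (4) both have value $P\mu^2$, and their optimal errors are the minimizers in (3).

As usual, $\mathbf Z\succeq\mathbf 0$ is an *optimal Lagrange multiplier* of (4) if the Lagrangian is bounded below by the optimal value:
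$$(P-\operatorname{Tr}(\mathbf Z))\,t+\Psi(\mathbf Z,\boldsymbol\Delta)\ge P\mu^2,\qquad\forall\boldsymbol\Delta\in\mathcal E,\ t\in\mathbb R.\tag{5}$$
For any $\mathbf Z\succeq\mathbf 0$, the left side is at most $P\mu^2$ at a solution of (4). So, once one multiplier exists, the multipliers are exactly the solutions of the dual problem.

Our only tool is the following standard fact. Its last assertion is not needed until Section IV.

*Lemma 1:* A nonempty compact convex set $\mathcal C$ of matrices has a unique element $\mathbf W$ of least Frobenius norm, and $\langle\mathbf W,\mathbf X\rangle\ge\|\mathbf W\|_F^2$ for all $\mathbf X\in\mathcal C$. Every map of $\mathcal C$ into itself that preserves this norm fixes $\mathbf W$.

*Proof:* Let $\mathbf W$ be a minimizer. The derivative of $\|\mathbf W+s(\mathbf X-\mathbf W)\|_F^2$ at $s=0$ is nonnegative, so $\langle\mathbf W,\mathbf X-\mathbf W\rangle\ge0$. Thus $\|\mathbf X\|_F^2\ge\|\mathbf W\|_F^2+\|\mathbf X-\mathbf W\|_F^2$. This gives uniqueness, and uniqueness gives the last assertion. ∎

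*Theorem 1:* Suppose that $\mathcal E$ is nonempty, compact, and convex. Then (4) has an optimal Lagrange multiplier. Every such multiplier $\mathbf Z^\star$ solves (1), whose value is $P\mu^2$, and forms a saddle point of $\Psi$ with every solution $\boldsymbol\Delta^\star$ of (2).

*Proof:* Because $t$ is free, (5) means that
$$\operatorname{Tr}(\mathbf Z)=P\quad\text{and}\quad\Psi(\mathbf Z,\boldsymbol\Delta)\ge P\mu^2,\quad\forall\boldsymbol\Delta\in\mathcal E.\tag{6}$$
A multiplier therefore lies in $\mathcal Q$ and satisfies
$$\Psi(\mathbf Q,\boldsymbol\Delta^\star)\le P\mu^2\le\Psi(\mathbf Z^\star,\boldsymbol\Delta),\qquad\forall\mathbf Q\in\mathcal Q,\ \boldsymbol\Delta\in\mathcal E.$$
This proves everything except existence.

If $\mu=0$, then $\mathbf Z=(P/N)\mathbf I$ satisfies (6). Otherwise, let $0<m<\mu$. The compact convex set
$$\mathcal C_m\triangleq\{\hat{\mathbf H}-\boldsymbol\Delta-\mathbf B:\ \boldsymbol\Delta\in\mathcal E,\ \|\mathbf B\|_2\le m\}$$
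does not contain $\mathbf 0$. Write the singular-value decomposition (SVD) of its least-norm element as $\mathbf W=s\sum_iw_i\mathbf u_i\mathbf v_i^H$, with $s>0$, $w_i\ge0$, and $\sum_iw_i=1$. Take $\mathbf B=m\sum_i\mathbf u_i\mathbf v_i^H$. For every channel $\mathbf H=\hat{\mathbf H}-\boldsymbol\Delta$, Lemma 1 gives $\langle\mathbf W,\mathbf H-\mathbf B\rangle>0$. With the Cauchy–Schwarz inequality, this yields
$$m<\sum_iw_i\operatorname{Re}(\mathbf u_i^H\mathbf H\mathbf v_i)\le\Big(\sum_iw_i\|\mathbf H\mathbf v_i\|^2\Big)^{1/2}.$$
Hence $\mathbf Z_m\triangleq P\sum_iw_i\mathbf v_i\mathbf v_i^H\in\mathcal Q$ has trace $P$, and $\Psi(\mathbf Z_m,\boldsymbol\Delta)>Pm^2$ on $\mathcal E$. As $m\uparrow\mu$, the matrices $\mathbf Z_m$ have a limit point in the compact set $\mathcal Q$, and it satisfies (6). ∎

Theorem 1 contains [1, Theorem 1]. By (6), the converse holds as well: every solution of (1) with trace $P$ is a multiplier. For later use, note that $\mathbf Z_m$ is a positive multiple of $(\mathbf W^H\mathbf W)^{1/2}$.

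### B. LMI Form

For computation, [1] replaces the constraint of (4) by
$$\mathbf L(\boldsymbol\Delta,t)\triangleq\begin{bmatrix}t\mathbf I&(\hat{\mathbf H}-\boldsymbol\Delta)^H\\\hat{\mathbf H}-\boldsymbol\Delta&\mathbf I\end{bmatrix}\succeq\mathbf 0.\tag{7}$$
The rule for recovering the precoder [1, Proposition 2] also follows directly from (5).

*Proposition 1:* Suppose that $\mathcal E$ is nonempty, compact, and convex. Constraint (7) is equivalent to that of (4) and has an optimal Lagrange multiplier. The upper-left $N\times N$ block of any such multiplier is an optimal Lagrange multiplier of (4).

*Proof:* See Appendix A. ∎

## IV. Unitarily-Invariant Convex Uncertainty Sets

### A. Diagonal Structure

Let $r\triangleq\min\{M,N\}$. For $\mathbf x\in\mathbb C^N$ with $x_i=0$ for $i>r$, let $\operatorname{Diag}(\mathbf x)$ be the $M\times N$ diagonal matrix with entries $x_1,\dots,x_r$. We keep $\operatorname{diag}(\cdot)$ for square matrices. Fix any SVD $\hat{\mathbf H}=\mathbf U_h\operatorname{Diag}(\boldsymbol\gamma)\mathbf V_h^H$ with $\gamma_1\ge\dots\ge\gamma_N\ge0$, and define
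$$\begin{aligned}\mathcal P&\triangleq\{\mathbf p\in\mathbb R^N:\mathbf p\ge\mathbf 0,\ \mathbf 1^T\mathbf p\le P\},\\\mathcal D&\triangleq\{\boldsymbol\delta\in\mathbb R^N:\boldsymbol\delta\ge\mathbf 0,\ \delta_i=0\text{ for }i>r,\ \operatorname{Diag}(\boldsymbol\delta)\in\mathcal E\}.\end{aligned}$$
The vector versions of (1) and (2) are
$$\max_{\mathbf p\in\mathcal P}\ \min_{\boldsymbol\delta\in\mathcal D}\ \sum_{i=1}^Np_i(\gamma_i-\delta_i)^2\tag{8}$$
and
$$\min_{\boldsymbol\delta\in\mathcal D}\ \max_{\mathbf p\in\mathcal P}\ \sum_{i=1}^Np_i(\gamma_i-\delta_i)^2.\tag{9}$$

*Theorem 2:* Suppose that $\mathcal E$ is nonempty, compact, convex, and unitarily invariant. Then (8) and (9) have solutions, and both have value $P\mu^2$. Moreover:

1) If $\mathbf p^\star$ solves (8), then $\mathbf V_h\operatorname{diag}(\mathbf p^\star)\mathbf V_h^H$ solves (1).
2) If $\boldsymbol\delta^\star$ solves (9), then $\mathbf U_h\operatorname{Diag}(\boldsymbol\delta^\star)\mathbf V_h^H$ solves (2).

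*Proof:* A unitary change of coordinates preserves $\mathcal Q$ and $\mathcal E$, so we may assume that $\hat{\mathbf H}=\operatorname{Diag}(\boldsymbol\gamma)$. Choose $z$ with $|z|=1$ that is not a root of unity, and let
$$T(\mathbf X)\triangleq\operatorname{diag}(z,\dots,z^M)\,\mathbf X\,\operatorname{diag}(z,\dots,z^N)^H.$$
This linear map preserves $\mathcal E$ and both matrix norms. It multiplies the $(i,k)$ entry by $z^{i-k}$, so it fixes exactly the diagonal matrices, among them $\hat{\mathbf H}$.

In the proof of Theorem 1, $T$ maps $\mathcal C_m$ into itself. By Lemma 1, $\mathbf W$ is diagonal, and hence so are $\mathbf Z_m$ and its limit points. The choice made there for $\mu=0$ is also diagonal. Thus (1) has a diagonal solution.

Next, fix $\mathbf p\in\mathcal P$, and let $\varphi(\boldsymbol\Delta)$ be either of the functions
$$\Psi(\operatorname{diag}(\mathbf p),\boldsymbol\Delta)=\sum_{i,k}p_k\big|[\hat{\mathbf H}-\boldsymbol\Delta]_{ik}\big|^2\qquad\text{and}\qquad\|\hat{\mathbf H}-\boldsymbol\Delta\|_2.$$
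Both are continuous, convex, and invariant under $T$. Lemma 1, applied to the set of minimizers of $\varphi$ over $\mathcal E$, gives a diagonal minimizer $\operatorname{Diag}(\mathbf d)$. Replacing each $d_i$ by $|d_i|$ keeps the matrix in $\mathcal E$ and does not increase $\varphi$, since $|\gamma_i-|d_i||\le|\gamma_i-d_i|$. Therefore
$$\min_{\boldsymbol\Delta\in\mathcal E}\Psi(\operatorname{diag}(\mathbf p),\boldsymbol\Delta)=\min_{\boldsymbol\delta\in\mathcal D}\sum_ip_i(\gamma_i-\delta_i)^2,\tag{10}$$
$$\mu=\min_{\boldsymbol\delta\in\mathcal D}\max_i|\gamma_i-\delta_i|.\tag{11}$$
By (10), problem (8) is (1) restricted to diagonal matrices, and we have seen that this restriction loses nothing. The inner maximum in (9) equals $P\max_i|\gamma_i-\delta_i|^2$, so (11) gives the assertions about (9). ∎

Theorem 2 contains [1, Theorem 2], whose power allocation problem is the maximization of the left side of (10). It also contains [1, Theorem 3], which concerns closed convex sets defined by symmetric constraints on the singular values.

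The latter sets are not explicitly assumed bounded in [1], but the unbounded case is trivial. If a convex unitarily-invariant set contains $\boldsymbol\Delta$, then sign changes, a midpoint, and rotations show that it contains $\|\boldsymbol\Delta\|_2\mathbf u\mathbf v^H$ for all unit vectors $\mathbf u,\mathbf v$. If it is unbounded, it is therefore the whole space. All four problems then have value zero, with $\boldsymbol\delta^\star=\boldsymbol\gamma$ and any $\mathbf p^\star\in\mathcal P$.

### B. Waterfilling Solution

For a water level $m\ge0$, let $\boldsymbol\delta(m)\triangleq(\boldsymbol\gamma-m\mathbf 1)_+$. The next result shows that the water level determines a worst-case error, and that the optimal powers form a normal vector to $\mathcal D$ at that error.

*Theorem 3:* Suppose that $\mathcal E$ is nonempty, compact, convex, and unitarily invariant.

1) The number $\mu$ is the least $m\ge0$ with $\boldsymbol\delta(m)\in\mathcal D$, and $\boldsymbol\delta^\star\triangleq\boldsymbol\delta(\mu)$ solves (9).
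2) If $\mu>0$, then $\mathbf p\in\mathcal P$ solves (8) if and only if
$$\mathbf 1^T\mathbf p=P,\qquad p_i=0\ \text{ whenever }\gamma_i<\mu,\qquad\mathbf p^T\boldsymbol\delta\le\mathbf p^T\boldsymbol\delta^\star\ \ \forall\boldsymbol\delta\in\mathcal D.\tag{12}$$

*Proof:* See Appendix B. ∎

If $\mu=0$, every $\mathbf p\in\mathcal P$ is optimal. The formulas of [1, Theorems 4 and 5] are obtained by naming a normal vector. In the following statement, $\delta_i=0$ for $i>r$ is understood, and $\gamma_{N+1}\triangleq0$.

*Corollary 1:* Let $\mathcal E$ be as in Theorem 3.

1) Suppose that $\mathcal D=\{\boldsymbol\delta\ge\mathbf 0:f(\boldsymbol\delta)\le\varepsilon\}$, where $f$ is convex, differentiable, and strictly increasing in each argument on the nonnegative orthant, and $f(\mathbf 0)<\varepsilon<f(\boldsymbol\gamma)$. Then $\mu$ is the unique root of $f(\boldsymbol\delta(m))=\varepsilon$ in $(0,\gamma_1)$. The number $k$ of indices with $\gamma_i>\mu$ is determined by $f(\boldsymbol\delta(\gamma_k))<\varepsilon\le f(\boldsymbol\delta(\gamma_{k+1}))$. With $\boldsymbol\alpha\triangleq\nabla f(\boldsymbol\delta^\star)$, a solution of (8) is
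$$p_i^\star=\frac{P\alpha_i}{\sum_{j\le k}\alpha_j}\quad(i\le k),\qquad p_i^\star=0\quad(i>k).\tag{13}$$
2) Suppose that $\mathcal D=\{\boldsymbol\delta:0\le\delta_i\le c,\ \forall i\}$ with $c\ge0$. Then $\mu=(\gamma_1-c)_+$, the vector $(P,0,\dots,0)^T$ solves (8), and $\delta_i=\min\{\gamma_i,c\}$ solves (9).

*Proof:* See Appendix C. ∎

## V. Schatten-Norm Uncertainty Sets

Let $\mathcal E$ consist of the matrices whose vector of singular values has $\ell_q$ norm at most $\varepsilon$, and assume $0<\varepsilon<\|\boldsymbol\gamma\|_{\ell_q}$.

For $1\le q<\infty$, apply the first part of Corollary 1 with $f(\boldsymbol\delta)=\sum_i\delta_i^q$ and threshold $\varepsilon^q$. The water level and the powers are given by
$$\sum_i(\gamma_i-\mu)_+^q=\varepsilon^q,\qquad p_i^\star=\frac{P(\gamma_i-\mu)^{q-1}}{\sum_{j\le k}(\gamma_j-\mu)^{q-1}}\quad(i\le k),$$
with $p_i^\star=0$ for $i>k$. For $q=\infty$, the second part shows that beamforming on the strongest eigenmode is optimal. These are the power allocations of [1, Theorem 6].

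## VI. Conclusion

For a nonempty compact convex error set and a total power constraint, a covariance that maximizes the worst-case SNR is a limit of normalized matrices $(\mathbf W^H\mathbf W)^{1/2}$, where $\mathbf W$ is a least-norm element of a convex set. This gives an elementary proof of the multiplier theorem of [1]. When the error set is also unitarily invariant, the uniqueness of least-norm elements diagonalizes both the precoder and the worst-case error.

## Appendix

### A. Proof of Proposition 1

With $\mathbf H=\hat{\mathbf H}-\boldsymbol\Delta$, we have
$$\mathbf L(\boldsymbol\Delta,t)=\begin{bmatrix}t\mathbf I-\mathbf H^H\mathbf H&\mathbf 0\\\mathbf 0&\mathbf 0\end{bmatrix}+\begin{bmatrix}\mathbf H&\mathbf I\end{bmatrix}^H\begin{bmatrix}\mathbf H&\mathbf I\end{bmatrix}.\tag{14}$$
The second term is positive semidefinite and annihilates every vector $\left[\begin{smallmatrix}\mathbf x\\-\mathbf H\mathbf x\end{smallmatrix}\right]$. The two constraints are therefore equivalent.

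A multiplier of (7) is a matrix $\mathbf Y\succeq\mathbf 0$ such that $Pt-\operatorname{Tr}(\mathbf Y\mathbf L(\boldsymbol\Delta,t))\ge P\mu^2$ for all $\boldsymbol\Delta\in\mathcal E$ and $t\in\mathbb R$. Dropping the second term of (14) can only increase the left side, and turns the inequality into (5) for the upper-left block of $\mathbf Y$.

For existence, take $(\mathbf Z^\star,\boldsymbol\Delta^\star)$ from Theorem 1. Put $\mathbf H^\star=\hat{\mathbf H}-\boldsymbol\Delta^\star$, $\mathbf G=\left[\begin{smallmatrix}\mathbf I\\-\mathbf H^\star\end{smallmatrix}\right]$, and $\mathbf Y=\mathbf G\mathbf Z^\star\mathbf G^H$. Expanding gives
$$Pt-\operatorname{Tr}(\mathbf Y\mathbf L(\boldsymbol\Delta,t))=P\mu^2+2\operatorname{Re}\operatorname{Tr}\big(\mathbf Z^\star\mathbf H^{\star H}(\mathbf H-\mathbf H^\star)\big).$$
The last term is the derivative of $\Psi(\mathbf Z^\star,\cdot)$ at its minimizer $\boldsymbol\Delta^\star$ in the feasible direction $\boldsymbol\Delta-\boldsymbol\Delta^\star$, so it is nonnegative.

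### B. Proof of Theorem 3

If $\boldsymbol\delta\in\mathcal D$ and $\mathbf 0\le\boldsymbol\delta'\le\boldsymbol\delta$, then $\boldsymbol\delta'\in\mathcal D$. Indeed, $\operatorname{Diag}(\boldsymbol\delta')$ is a convex combination of matrices obtained from $\operatorname{Diag}(\boldsymbol\delta)$ by changing signs. A minimizer $\boldsymbol\delta$ in (11) satisfies $\boldsymbol\delta\ge\boldsymbol\delta(\mu)$, so $\boldsymbol\delta(\mu)\in\mathcal D$. Conversely, if $\boldsymbol\delta(m)\in\mathcal D$, then (11) gives
$$\mu\le\max_i|\gamma_i-\delta_i(m)|=\min\{\gamma_1,m\}\le m.$$
Equality holds throughout for $m=\mu$. This proves the first part.

A vector $\mathbf p\in\mathcal P$ solves (8) exactly when $\sum_ip_i(\gamma_i-\delta_i)^2\ge P\mu^2$ on $\mathcal D$. At $\boldsymbol\delta^\star$, the sum is $\sum_ip_i\min\{\gamma_i,\mu\}^2$, so the first two conditions in (12) are necessary when $\mu>0$. Under those conditions, $\gamma_i=\mu+\delta_i^\star$ whenever $p_i>0$, and hence
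$$\sum_ip_i(\gamma_i-\delta_i)^2=P\mu^2+2\mu\,\mathbf p^T(\boldsymbol\delta^\star-\boldsymbol\delta)+\sum_ip_i(\delta_i^\star-\delta_i)^2.$$
The third condition is thus sufficient. To see that it is necessary, replace $\boldsymbol\delta$ by $\boldsymbol\delta^\star+s(\boldsymbol\delta-\boldsymbol\delta^\star)\in\mathcal D$ and let $s\downarrow0$.

### C. Proof of Corollary 1

In the first part, $f(\boldsymbol\delta(m))$ decreases continuously and strictly from $f(\boldsymbol\gamma)$ to $f(\mathbf 0)$ on $[0,\gamma_1]$. Theorem 3 then gives the assertions about $\mu$ and $k$. Monotonicity gives $\boldsymbol\alpha\ge\mathbf 0$, and $\delta_i^\star=0$ for $i>k$. By convexity, every $\boldsymbol\delta\in\mathcal D$ therefore satisfies
$$\sum_{i\le k}\alpha_i(\delta_i-\delta_i^\star)\le\boldsymbol\alpha^T(\boldsymbol\delta-\boldsymbol\delta^\star)\le f(\boldsymbol\delta)-\varepsilon\le0.$$
At $\boldsymbol\delta=\mathbf 0$, the last inequality is strict, so $\sum_{i\le k}\alpha_i>0$. Thus (13) is well defined and satisfies (12).

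In the second part, (11) gives $\mu=(\gamma_1-c)_+$, and $\delta_i=\min\{\gamma_i,c\}$ attains this value. If $\mu>0$, then $\delta_1^\star=c$, so $(P,0,\dots,0)^T$ satisfies (12). If $\mu=0$, every allocation is optimal.
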